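\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\msep}{\operatorname{msep}}
\newcommand{\Normal}{\operatorname{N}}
\newcommand{\distr}{\stackrel{d}{\to}}
\newcommand{\op}{o_{\mathrm P}(1)}
\newcommand{\trans}{{\mathrm T}}
\newcommand{\cU}{\mathcal U}
\newcommand{\wh}{\widehat}
\renewcommand{\phi}{\varphi}

\title{Sharp limits to the large exposure justification of\\ Mack's estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engler and Lindskog showed that, in a compound Poisson model with large exposure, Mack's estimator of conditional mean squared error of prediction is correct on average. We ask how far the model can be widened and how far the conclusion can be strengthened. For i.i.d.\ claims with a general square integrable payment process, the boundary is a horizon of one year. If the last variance parameter of the triangle is supplied, the one-year formula of Merz and W\"uthrich is asymptotically correct on average for every such portfolio. Once an accident year is predicted two steps ahead, no regular estimator based on the same information has this property. For trapezoids such estimators exist, and we find the smallest asymptotic variance they can have in the compound Poisson model with absolutely continuous claim sizes. In that model, with claim sizes of unknown scale, we also find the exact local asymptotic minimax risk for estimating the conditional error itself, over all predictors and all estimators. The risk is positive, and it stays positive when individual claims are observed and their size distribution is known.
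\end{abstract}

\noindent{\bf Keywords}: claims reserving, chain ladder, large exposure asymptotics, claims development result, lower bounds

\section{Introduction}

An insurer who predicts outstanding claims by the chain ladder method must also say how accurate the prediction is. Two horizons are in common use. The ultimate view compares the prediction with the amount eventually paid. The one-year view, used for solvency purposes, compares it with next year's prediction. In both cases the accuracy has to be estimated from the run-off triangle that produced the prediction.

Mack \cite{Mack93} derived the standard estimator for the ultimate view from assumptions on the first two conditional moments of the accumulated claims amounts. In the same framework, Merz and W\"uthrich \cite{MW08} treated the one-year view, and R\"ohr \cite{Rohr16} and Diers et al.\ \cite{DLH16} treated the horizons in between. Which estimator comes closest to the true conditional error has been debated, see Buchwalder et al.\ \cite{BBMW06}, Mack et al.\ \cite{MQB06} and Gisler \cite{Gisler21}. Mack's assumptions make successive development factors uncorrelated. A test of this property is given in \cite{Mack94}, and Hudecov\'a and Pe\v{s}ta \cite{HP13} allow for dependence within accident years by means of estimating equations.

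A more recent approach keeps the triangle fixed and lets the exposure grow. Harnau and Nielsen \cite{HN18} showed that over-dispersed Poisson models then behave like Gaussian linear models. Engler and Lindskog \cite{EL24} considered a compound Poisson model that violates Mack's assumptions, with one payment per claim and a size independent of the delay. They showed that Mack's estimator is nevertheless correct on average in the limit, although it and the true conditional error both remain random. Limits to what a triangle reveals have been studied by Van Oirbeek \cite{VO26} and by Van Oirbeek and Verdonck \cite{VOV26}, whose identification results concern dispersion parameters of hierarchical models.

This paper determines how far the result of \cite{EL24} can be improved, in two directions. The first is the class of models. We allow general claim counts and a general square integrable payment process for each claim. If the last variance parameter is supplied, or there is a second fully developed accident year, then the Merz--W\"uthrich formula is asymptotically correct on average in all these models (Theorem \ref{thm:limit}). This fails at two steps. A formula of Mack's type for $m\geq2$ steps can be too small by any factor below $m$ (Theorem \ref{thm:examples}). On a triangle, no regular estimator is then correct on average for all portfolios, and on a trapezoid such estimators obey a variance bound that is attained (Theorem \ref{thm:universal}).

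The second direction is the sense in which the estimator is correct. In the model of \cite{EL24}, with absolutely continuous claim sizes of unknown scale, the local asymptotic minimax relative mean squared error for estimating the conditional error is exactly
\[
2\rho^2+\frac{2}{\nu+2}
\]
(Theorem \ref{thm:minimax}). Here $\rho$ is the share of the prediction variance that is due to parameter estimation and $\nu$ is the number of residual degrees of freedom. The bound applies to every reserving method, not only to the chain ladder.

To our knowledge the one-year result and the lower bounds are new. The tools are classical: Helmert's transformation, the inequality of Chapman and Robbins \cite{CR51}, and the local asymptotic theory of H\'ajek and Le Cam \cite[Chapter 8]{vdV98}. Estimating a realized error is known in statistics as loss estimation, see Johnstone \cite{Joh88}, and the term $2/(\nu+2)$ is the minimax risk for a normal variance \cite{HL51}.

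Section \ref{sec:model} describes the portfolios and Section \ref{sec:cl} the classical estimators. The results are stated in Section \ref{sec:lea}, illustrated in Section \ref{sec:num} and proved in Section \ref{sec:proofs}.

\section{The model}\label{sec:model}

There are $n$ accident years and $T$ development years, with $n\geq T\geq3$. Accident year $j$ has been observed up to development year $d_j=\min(n-j+1,T)$. The data form a triangle if $n=T$ and a trapezoid if $n>T$. At exposure $\alpha$, the accumulated and incremental amounts are
\[
C_{j,t}=\sum_{k=1}^{M_j^\alpha}P_{j,k,t},\qquad X_{j,t}=C_{j,t}-C_{j,t-1},\qquad C_{j,0}=0,
\]
where $P_{j,k,t}$ is the amount paid on the $k$th claim up to development year $t$. We speak of a {\bf portfolio} if the following holds.
\begin{itemize}
\item[(P1)] The vectors $(P_{j,k,t})_{t=1}^T$ are independent copies of a square integrable vector $P$ with $\E[P_t]>0$ for all $t$.
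\item[(P2)] The vector of counts $(M_j^\alpha)_{j=1}^n$ is independent of the claims, and $M_j^\alpha/\alpha\to\lambda_j\in(0,\infty)$ in probability as $\alpha\to\infty$.
\end{itemize}
The payments on a claim may be dependent and may be negative. Put $F_0=0$ and
\[
\mu_j=\lambda_j\E[P_T],\quad \Lambda_j=\sum_{l\leq j}\mu_l,\quad F_t=\frac{\E[P_t]}{\E[P_T]},\quad q_t=F_t-F_{t-1}.
\]
For $1\leq s,t\leq T-1$ let $f_t=F_{t+1}/F_t$ and
\[
\Delta_t=\frac{P_{t+1}}{F_{t+1}}-\frac{P_t}{F_t},\qquad
\Gamma_{st}=\frac{\E[\Delta_s\Delta_t]}{\E[P_T]},\qquad
\sigma_t^2=\frac{\E[(P_{t+1}-f_tP_t)^2]}{\E[P_t]}=f_t^2F_t\Gamma_{tt}.
\]
Note that $\E[\Delta_t]=0$. The numbers $f_t$ and $\sigma_t^2$ play the role of Mack's parameters. They determine the diagonal of $\Gamma$.

\subsection{Three classes of portfolios}

In the {\bf general model} of \cite{EL24}, a claim consists of one payment $Z$ at a delay $D$, so that $P_t=ZI\{D\leq t\}$, and all $q_t$ are positive. Write $\beta_t=1/F_t-1/F_{t+1}$, $\kappa_t=\E[Z^2I\{D=t\}]/\E[Z]$ and $A_t=\kappa_1+\dots+\kappa_t$. Since $\Delta_t=ZI\{D=t+1\}/F_{t+1}-\beta_tZI\{D\leq t\}$,
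\begin{equation}\label{eq:gm}
\Gamma_{tt}=\frac{\kappa_{t+1}}{F_{t+1}^2}+\beta_t^2A_t,\qquad
\Gamma_{st}=\beta_t\Big(\beta_sA_s-\frac{\kappa_{s+1}}{F_{s+1}}\Big),\quad s<t.
\end{equation}
Up to scaling, these covariances appear in the proof of Theorem 2 in \cite{EL24}.

In the {\bf special model} of \cite{EL24}, in addition, $Z$ and $D$ are independent and the counts are independent Poisson variables with means $\alpha\lambda_j$. The $X_{j,t}$ are then independent compound Poisson variables with means $\alpha\mu_jq_t$ and variances $\alpha\phi\mu_jq_t$, where $\phi=\E[Z^2]/\E[Z]$. Here $\kappa_t=\phi q_t$, so $\Gamma$ is diagonal with $\Gamma_{tt}=\phi\beta_t$.

Finally, we call a portfolio {\bf smooth} if the counts are independent Poisson variables with means $\alpha\lambda_j$ and the claims are of finitely many types, each of positive probability, as follows. A claim of type $\ell$ has $P=Z_\ell p_\ell$, where $Z_\ell$ has a density, positive mean and finite variance. The fixed vectors $p_\ell$ have nonnegative, nondecreasing components and span $\mathbb R^T$. The spanning condition implies that all $q_t$ are positive and that $\Gamma$ is positive definite. A special model in which $Z$ has a density is smooth.

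\section{The estimators of Mack and of Merz and W\"uthrich}\label{sec:cl}

Let $S_t=\sum_{j\leq n-t}C_{j,t}$ and $\nu_t=n-t-1$. The chain ladder estimators are
\[
\wh f_t=\frac{1}{S_t}\sum_{j\leq n-t}C_{j,t+1},\qquad
\wh\sigma_t^2=\frac1{\nu_t}\sum_{j\leq n-t}\frac{(C_{j,t+1}-\wh f_tC_{j,t})^2}{C_{j,t}}.
\]
With $\wh F_t=\prod_{s=t}^{T-1}\wh f_s^{-1}$, the predictor of $C_{j,T}$ is $\wh C_{j,T}=C_{j,d_j}/\wh F_{d_j}$. Statistics are defined arbitrarily when a random denominator vanishes. Downward induction in $t$ gives the marginal sum property (see \cite{SW98})
\begin{equation}\label{eq:marg}
\wh F_t\sum_{j\leq l}\wh C_{j,T}=\sum_{j\leq l}C_{j,t}\qquad\text{for } l=n-t \text{ and } l=n-t+1.
\end{equation}

A triangle has $\nu_{T-1}=0$, so the formula for $\wh\sigma_{T-1}^2$ is undefined. The same gap is present in \cite{EL24}. \emph{When $n=T$ we therefore let $\wh\sigma_{T-1}^2$ be the true value $\sigma_{T-1}^2$.} No convention is needed when $n>T$.

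Fix weights $w_j\geq0$. Let $i$ be the largest index with $w_i>0$, and assume that $d_i<T$. Let $U^{(k)}$ be the chain ladder prediction of $U=\sum_jw_jC_{j,T}$ after $k$ further diagonals have been observed and the factors have been re-estimated. The prediction error at horizon $h\geq1$ is $U^{(h)}-U^{(0)}$. Up to sign it is the claims development result for $h=1$, and it equals $U-U^{(0)}$ for $h=T-1$.

For $j\geq2$ define
\begin{gather*}
J_j=\{t: d_j\leq t<\min(d_j+h,T)\},\qquad c_j=w_j+\frac1{\Lambda_j}\sum_{l>j}w_l\mu_l,\\
a_j=c_j^2\,\frac{\mu_j\Lambda_j}{\Lambda_{j-1}},\qquad K_{st}=\sum_{j\geq2}a_jI\{s,t\in J_j\}.
\end{gather*}
The set $J_j$ contains the development steps that accident year $j$ takes within the horizon. We have $a_j>0$ exactly when $j\leq i$, so the largest number of steps that matters is
\[
m=|J_i|=\min(h,T-d_i).
\]
The matrix $K$ is diagonal if and only if $m=1$. Let $\wh K$ be obtained from $K$ by replacing each $\mu_j$ by $\wh C_{j,T}$, and put
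\[
\wh W_h=\sum_t\wh K_{tt}\wh\Gamma_{tt},\qquad \wh\Gamma_{tt}=\frac{\wh\sigma_t^2}{\wh f_t^2\wh F_t}.
\]

This is the classical estimator in a compact form. For $U=C_{i,T}$ we have $a_i=\mu_i^2(\mu_i^{-1}+\Lambda_{i-1}^{-1})$ and $a_j=\mu_i^2(\Lambda_{j-1}^{-1}-\Lambda_j^{-1})$ for $j<i$. With $d=d_i$, \eqref{eq:marg} then gives
\begin{align*}
\wh W_{T-1}&=\wh C_{i,T}^2\sum_{t=d}^{T-1}\frac{\wh\sigma_t^2}{\wh f_t^2}\Big(\frac1{\wh F_t\wh C_{i,T}}+\frac1{S_t}\Big),\\
\wh W_1&=\wh C_{i,T}^2\bigg[\frac{\wh\sigma_d^2}{\wh f_d^2}\Big(\frac1{C_{i,d}}+\frac1{S_d}\Big)
+\sum_{t=d+1}^{T-1}\frac{\wh\sigma_t^2}{\wh f_t^2}\Big(\frac1{S_t}-\frac1{S_t+C_{n-t+1,t}}\Big)\bigg].
\end{align*}
These are the formulas of Mack \cite{Mack93} and of Merz and W\"uthrich \cite{MW08}. The weights $w_j\equiv1$ give their formulas for the sum over accident years.

\section{Large exposure asymptotics}\label{sec:lea}

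All limits are taken as $\alpha\to\infty$ with $n$ and $T$ fixed. Define
\[
V_h=\sum_{s,t}K_{st}\Gamma_{st},\qquad W_h=\sum_tK_{tt}\Gamma_{tt},\qquad
\overline V_h=\sum_{s,t}K_{st}\sqrt{\Gamma_{ss}\Gamma_{tt}}.
\]

\begin{theorem}\label{thm:limit}
For every portfolio, $\alpha^{-1/2}(U^{(h)}-U^{(0)})\distr\Normal(0,V_h)$, and $\wh W_h/\alpha$ converges in distribution to a variable with mean $W_h$. Moreover,
\[
V_1=W_1\qquad\text{and}\qquad V_h\leq\overline V_h\leq mW_h .
\]
\end{theorem}

\begin{remark}
We say that an estimator is \emph{correct on average} if, divided by $\alpha$, it has a limit law with mean $V_h$. In the special model, $V_{T-1}$ is the mean of the limit of the conditional mean squared error divided by $\alpha$, see \eqref{eq:mseplimit}. So this is the property established in \cite{EL24}. By Theorem \ref{thm:limit}, the Merz--W\"uthrich formula has it in every portfolio.

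The reason is that a new diagonal contains only one cell from each accident year. The proof shows that the residuals of these cells are asymptotically independent, although the factors they involve are estimated from common, correlated data. The same is true of each later diagonal. Thus $W_h$ is always the sum of the asymptotic variances of the $h$ yearly revisions, and $V_h-W_h$ consists of their covariances.
\end{remark}

\begin{theorem}\label{thm:examples}
(a) For any $\mu_j>0$, $f_t>1$ and $\sigma_t^2>0$ there is a portfolio with these parameters, independent Poisson counts and positive payments, such that $V_h=\overline V_h$ for all horizons and weights.

(b) Let $U=C_{i,T}$, $m\geq2$ and $r\in(0,m)$. There are a special model and a general model, both smooth and with the same $\mu_j$, $f_t$ and $\sigma_t^2$ for all $j,t$, such that $V_h=W_h$ in the first and $V_h=rW_h$ in the second.
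\end{theorem}

\begin{remark}
By (a), $\overline V_h$ is the best upper bound that Mack's parameters provide. By (b), dependence between claim size and delay is enough to produce every ratio in $(0,m)$, without any change in those parameters.
\end{remark}

Theorem \ref{thm:examples} rules out formulas in Mack's parameters, but the data contain more than estimates of these parameters. Let therefore $\delta^\alpha$ be any measurable function of the observed cells. It may depend on $\alpha$ and, if $n=T$, on $\sigma_{T-1}^2$.

A \emph{local perturbation} of a smooth portfolio multiplies $\lambda_j$ by $\exp(x_j/\sqrt\alpha)$ and the payments in development year $t$ by $\exp(y_t/\sqrt\alpha)$, for fixed $x\in\mathbb R^n$ and $y\in\mathbb R^T$. The supplied value of $\sigma^2_{T-1}$ is left unchanged. We call $\delta^\alpha$ \emph{regular} if for each smooth portfolio $\delta^\alpha/\alpha$ has a limit law $H$ that is the same under all local perturbations. This is the usual way to exclude estimators tailored to particular exposures or a particular payment pattern. We call $\delta^\alpha$ \emph{universal} if it is regular and $H$ has mean $V_h$ for each smooth portfolio.

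A natural candidate is of sandwich type. With $\wh\Delta_{j,t}=C_{j,t+1}/\wh F_{t+1}-C_{j,t}/\wh F_t$, put
\[
\wh V_h=\sum_{s,t}\wh K_{st}\wh\Gamma_{st},\qquad
\wh\Gamma_{st}=\wh\Gamma_{ts}=\frac{\wh F_t}{\nu_t}\sum_{j\leq n-t}\frac{\wh\Delta_{j,s}\wh\Delta_{j,t}}{C_{j,t}}\quad(s\leq t,\ \nu_t\geq1).
\]
For $s=t$ this agrees with the earlier definition. If $m=1$, only diagonal terms occur and $\wh V_h=\wh W_h$.

\begin{theorem}\label{thm:universal}
(a) If $n=T$ and $m\geq2$, then there is no universal estimator.

(b) Suppose that $n>T$ or $m=1$. At every smooth portfolio with diagonal $\Gamma$, the limit law of any universal estimator satisfies
\begin{equation}\label{eq:bound}
\var(H)\geq2\sum_{s,t}\frac{K_{st}^2\Gamma_{ss}\Gamma_{tt}}{\nu_{\max(s,t)}},
\end{equation}
where the sum is over the pairs with $\nu_{\max(s,t)}\geq1$. The estimator $\wh V_h$ is universal and attains the bound at all these portfolios.
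\end{theorem}

\begin{remark}
For $h=1$, Theorem \ref{thm:universal} says that the Merz--W\"uthrich formula is universal and has the least variance among universal estimators whenever $\Gamma$ is diagonal. This includes the special model with a claim size density. In general, the diagonal terms in \eqref{eq:bound} add up to the asymptotic variance of $\wh W_h/\alpha$, and the other terms are the cost of universality. If $K_{st}$, $\Gamma_{tt}$ and $\nu_t$ are roughly constant on $J_i$ and $K$ is negligible elsewhere, the variance is multiplied by about $m$.
\end{remark}

\begin{remark}
Part (a) holds because a triangle has no residual in its last column. The covariances $\Gamma_{s,T-1}$ are then out of reach, even though $\Gamma_{T-1,T-1}$ is supplied. The competing portfolios in the proof have several positive payments per claim. We do not claim Theorem \ref{thm:universal} for estimators that need only work with one payment per claim.
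\end{remark}

\subsection{Conditional mean squared error of prediction}

We now return to the special model and the ultimate view. For any predictor $\wh U$ let
\[
\msep(\wh U)=\E[(U-\wh U)^2\mid\text{observed data}].
\]
The question is how closely an estimator $\delta^\alpha$ can follow this random variable. The convention on $\sigma_{T-1}^2$ is not used here.

Fix $\mu_j>0$ and $q_t>0$ with $\sum_tq_t=1$, and define
\[
v=\sum_{j\geq2}a_j\Big(\frac1{F_{d_j}}-1\Big),\qquad
v_0=\sum_jw_j^2\mu_j(1-F_{d_j}),\qquad
\rho=1-\frac{v_0}{v},\qquad \nu=\sum_{t=1}^{T-1}\nu_t .
\]
Then $V_{T-1}=\phi v$, and $\alpha\phi v_0$ is the variance of the weighted future payments.

Fix a variable $Z_0$ with $\E[Z_0^2]=\E[Z_0]\in(0,\infty)$. Let $\Theta_B^\alpha$ be the set of special models with $Z=\phi Z_0$, $\phi\in[1/B,B]$, whose parameters $\mu_j'$ and $q_t'$ are within $B/\sqrt\alpha$ of $\mu_j$ and $q_t$. The local asymptotic risk of a sequence of pairs $(\wh U^\alpha,\delta^\alpha)$ is
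\[
\mathcal R=\lim_{B\to\infty}\liminf_{\alpha\to\infty}\sup_{\Theta_B^\alpha}
\E\bigg[\min\bigg\{B,\Big(\frac{\delta^\alpha-\msep(\wh U^\alpha)}{\alpha\phi v}\Big)^2\bigg\}\bigg].
\]
A lower bound for $\mathcal R$ also holds without the truncation. Let $\wh X_{j,t}=\wh C_{j,T}(\wh F_t-\wh F_{t-1})$, with $\wh F_0=0$, and let $Q=\sum(X_{j,t}-\wh X_{j,t})^2/\wh X_{j,t}$ be Pearson's statistic over the observed cells. Let $\wh v$ and $\wh v_0$ be obtained by replacing $\mu_j$ and $F_t$ by $\wh C_{j,T}$ and $\wh F_t$.

\begin{theorem}\label{thm:minimax}
(a) Suppose that $Z_0$ has a density. All predictors and estimators that are measurable functions of the observed cells satisfy
\[
\mathcal R\geq2\rho^2+\frac2{\nu+2}.
\]
Equality holds for the chain ladder predictor together with $\delta^\alpha=\wh vQ/(\nu+2)$.

(b) Suppose instead that $Z$ has any known law with positive mean and finite variance, so that the supremum is over $\mu'$ and $q'$ only. Suppose also that the individual claims in the observed cells are available. Then all predictors and estimators satisfy
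\[
\mathcal R\geq2\rho^2\Big(\frac{\E[Z]^2}{\E[Z^2]}\Big)^2,
\]
and this bound is attained.
\end{theorem}

\begin{remark}
For $U=C_{i,T}$ we have $a_i\geq\mu_i$, and hence $\rho\geq1-F_{d_i}$. In case (a) the relative root mean squared error $\sqrt{\mathcal R}$ is therefore at least $\sqrt2$ times the expected unpaid share of the accident year, however many accident years are observed. Part (b) covers the case $Z\equiv1$ simulated in \cite{EL24}. In the minimax sense, no estimator can remove the random discrepancy found there between the estimated and the true conditional error.
\end{remark}

\section{Numerical illustration}\label{sec:num}

We take parameter values from the triangle of Taylor and Ashe \cite{TA83}, which is also used in \cite{Mack93} and \cite{EL24}. Here $n=T=10$. With Mack's extrapolation of the last variance parameter, the chain ladder fit gives
\begin{align*}
(\alpha\mu_j)&=(3.901,5.434,5.379,5.298,4.858,5.111,5.661,6.785,5.642,4.970)\cdot10^6,\\
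(F_t)&=(0.0692,0.2416,0.4222,0.6153,0.7223,0.7973,0.8661,0.9127,0.9826,1),\\
(\Gamma_{tt})&=(190.0,51.15,46.80,17.91,15.60,8.701,0.464,1.085,0.439)\cdot10^3 .
\end{align*}
For the sum over all accident years we obtain the following values, in millions.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $h=1$ & $h=2$ & $h=9$\\ \hline
classical formula, $(\alpha W_h)^{1/2}$ & 1.78 & 2.13 & 2.45\\
sharp upper bound, $(\alpha\overline V_h)^{1/2}$ & 1.78 & 2.90 & 5.14\\ \hline
\end{tabular}
\end{center}
In the large exposure approximation, all portfolios with these parameters have the same one-year standard error. Their ultimate standard error can be more than twice Mack's value.

In the special model with the same $\mu_j$ and $F_t$ we get $\alpha v=165.0\cdot10^6$, $\alpha v_0=18.7\cdot10^6$, $\rho=0.887$ and $\nu=36$. Theorem \ref{thm:minimax}(a) gives $\sqrt{\mathcal R}\geq1.27$. So the minimax root mean squared error in estimating the conditional mean squared error exceeds the average size of that quantity.

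\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Define vectors in $\mathbb R^{T-1}$ by
\[
\xi_{j,t}=\alpha^{-1/2}\Big(\frac{C_{j,t+1}}{F_{t+1}}-\frac{C_{j,t}}{F_t}\Big),\qquad
\bar\xi_j=\frac1{\Lambda_j}\sum_{l\leq j}\xi_l,
\]
and, for $j\geq2$, the Helmert residuals
\[
R_j=\xi_j-\mu_j\bar\xi_{j-1},\qquad \eta_j=\Big(\frac{\Lambda_{j-1}}{\mu_j\Lambda_j}\Big)^{1/2}R_j .
\]
Direct calculation, and induction in $l$ for the second identity, give
\begin{equation}\label{eq:helmert}
\bar\xi_j-\bar\xi_{j-1}=\frac{R_j}{\Lambda_j},\qquad
\sum_{j=1}^l\frac{(\xi_j-\mu_j\bar\xi_l)(\xi_j-\mu_j\bar\xi_l)^\trans}{\mu_j}=\sum_{j=2}^l\eta_j\eta_j^\trans .
\end{equation}

By the law of large numbers, $C_{j,t}/\alpha\to\mu_jF_t$ in probability. If $\chi$ is the characteristic function of $\Delta$, then the joint characteristic function of the $\xi_j$ is $\E[\prod_j\chi(\theta_j/\sqrt\alpha)^{M_j^\alpha}]$. By (P2) and bounded convergence it tends to $\prod_j\exp(-\mu_j\theta_j^\trans\Gamma\theta_j/2)$. Hence the $\xi_j$ converge jointly to independent $\Normal(0,\mu_j\Gamma)$ vectors.

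In the limit, $\cov(R_j)=(\mu_j\Lambda_j/\Lambda_{j-1})\Gamma$ and $\cov(R_j,\sum_{l\leq j}\xi_l)=\mu_j\Gamma-\mu_j\Gamma=0$. Each later residual is a linear function of $\sum_{l\leq j}\xi_l$ and $\xi_{j+1},\dots,\xi_n$, so it is uncorrelated with $R_j$. Therefore
\begin{equation}\label{eq:iid}
\eta_2,\dots,\eta_n\ \text{ converge jointly to independent }\Normal(0,\Gamma)\text{ vectors.}
\end{equation}

After $k$ further diagonals, the factor $f_t$ with $t>k$ is estimated from the accident years $j\leq n-t+k$. The estimate equals $f_t\big(1+\alpha^{-1/2}(\bar\xi_{n-t+k,t}+\op)\big)$. With $d=\min(d_l+k,T)$, the prediction $\wh C^{(k)}_{l,T}$ for accident year $l$ thus satisfies
\[
\alpha^{-1/2}\Big(\wh C^{(k)}_{l,T}-\frac{C_{l,d_l}}{F_{d_l}}\Big)
=\sum_{t=d_l}^{d-1}\xi_{l,t}+\mu_l\sum_{t=d}^{T-1}\bar\xi_{n-t+k,t}+\op .
\]
Pass from $k-1$ to $k$ and put $j=n-t+k$, so that $t=d_j+k-1$. The term with index $t$ is unchanged if $j>l$. It increases by $R_{l,t}$ if $j=l$ and, by \eqref{eq:helmert}, by $\mu_lR_{j,t}/\Lambda_j$ if $j<l$. Multiplying by $w_l$, summing over $l$ and using $c_jR_j=\sqrt{a_j}\,\eta_j$, we get
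\[
\alpha^{-1/2}(U^{(k)}-U^{(k-1)})=\sum_{j:\,d_j+k\leq T}\sqrt{a_j}\,\eta_{j,d_j+k-1}+\op .
\]
Summing over $k\leq h$ gives $\sum_j\sqrt{a_j}\sum_{t\in J_j}\eta_{j,t}+\op$. By \eqref{eq:iid}, the limit is centered normal with variance $\sum_ja_j\sum_{s,t\in J_j}\Gamma_{st}=V_h$.

Next, the expansion of $\wh f_t$ gives $\alpha^{-1/2}\wh\Delta_{j,t}=\xi_{j,t}-\mu_j\bar\xi_{n-t,t}+\op$. For $s\leq t$ and $\nu_t\geq1$ it follows that
\[
\nu_t\wh\Gamma_{st}=\sum_{j\leq n-t}\frac{(\xi_{j,s}-\mu_j\bar\xi_{n-s,s})(\xi_{j,t}-\mu_j\bar\xi_{n-t,t})}{\mu_j}+\op .
\]
The second factors in the numerators sum to zero, so $\bar\xi_{n-s,s}$ may be replaced by $\bar\xi_{n-t,s}$. By \eqref{eq:helmert},
\begin{equation}\label{eq:gammahat}
\wh\Gamma_{st}=\frac1{\nu_t}\sum_{j=2}^{n-t}\eta_{j,s}\eta_{j,t}+\op .
\end{equation}
If $\nu_t=0$, then $\wh\Gamma_{tt}\to\Gamma_{tt}$ in probability by our convention. Since $\wh K/\alpha\to K$ in probability, the statement on $\wh W_h$ follows from \eqref{eq:iid}.

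Finally, $K$ is diagonal for $h=1$, and for $j\leq i$ the Cauchy--Schwarz inequality gives
\[
\sum_{s,t\in J_j}\Gamma_{st}\leq\Big(\sum_{t\in J_j}\sqrt{\Gamma_{tt}}\Big)^2\leq m\sum_{t\in J_j}\Gamma_{tt}.\qedhere
\]
\end{proof}

The next lemma shows that positivity of the payments puts no restriction on $\Gamma$.

\begin{lemma}\label{lem:construct}
Let $\mu_j>0$, $0<F_1<\dots<F_T=1$, and let $\Gamma$ be positive semidefinite. There is a portfolio with these parameters, independent Poisson counts and positive payments. It is smooth if $\Gamma$ is positive definite.
\end{lemma}

\begin{proof}
Write $\Gamma=\sum_{\ell=1}^{T-1}g_\ell g_\ell^\trans$. Let $G=\pm\sqrt{T-1}\,g_\ell$, with the sign and the index chosen uniformly and independently. Then $\E[G]=0$ and $\cov(G)=\Gamma$. Choose $\epsilon>0$ so small that $F_t(1+\epsilon\sum_{s<t}G_s)$ is positive and strictly increasing in $t$ for every value of $G$. Let $Z$ be exponential with mean $1/(2\epsilon^2)$ and independent of $G$, and put
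\[
P_t=ZF_t\Big(1+\epsilon\sum_{s<t}G_s\Big),\qquad \lambda_j=\frac{\mu_j}{\E[Z]}.
\]
Then $\E[P_t]=\E[Z]F_t$, $\Delta=\epsilon ZG$ and $\epsilon^2\E[Z^2]/\E[Z]=1$, so the parameters are as required. The vector $P/Z$ is an invertible linear image of $(1,G)$, whose values span $\mathbb R^T$ if $\Gamma$ is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}]
For (a), apply Lemma \ref{lem:construct} with $\Gamma_{tt}=\sigma_t^2/(f_t^2F_t)$ and $\Gamma_{st}=\sqrt{\Gamma_{ss}\Gamma_{tt}}$.

For (b), note first that any positive $q_t$ with sum one and any positive $\kappa_t$ occur in a smooth general model. Indeed, let $Z$ given $D=t$ be exponential with mean $\kappa_t/(2q_t)$, and let the probability of $D=t$ be proportional to $q_t^2/\kappa_t$. If $\kappa=q$, this is a special model.

Given factors $f_t>1$ and a real number $x$, put $b_t=\prod_{s<t}(1-(f_s-1)^2)$ and
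\[
\kappa_1=q_1+x,\qquad \kappa_{t+1}=q_{t+1}-x(f_t-1)^2b_t .
\]
Call $x$ admissible if these numbers are positive. The admissible values form an interval containing $0$. We have $A_t=F_t+xb_t$ and $\beta_t=(f_t-1)/F_{t+1}$, so \eqref{eq:gm} becomes
\[
\Gamma_{tt}=\beta_t,\qquad \Gamma_{st}=xb_sf_s\beta_s\beta_t\quad(s<t).
\]
Thus $\sigma_t^2$ does not depend on $x$, and $V_h/W_h$ is an affine function of $x$ that equals $1$ at $x=0$. It therefore suffices to find parameters for which $V_h/W_h$ is arbitrarily close to $m$, and others for which it is arbitrarily close to $0$.

Let $\mu_i\to0$ with the other $\mu_j$ fixed. Then $a_i\sim\mu_i$ and $a_j=O(\mu_i^2)$ for $j<i$. Hence $V_h/W_h$ tends to
\[
r_*=\sum_{s,t\in J_i}\Gamma_{st}\Big/\sum_{t\in J_i}\Gamma_{tt}.
\]
Fix $c\in(0,1)$.

First take $f_t=1+\epsilon$ for all $t$ and $x=c/\epsilon$. As $\epsilon\to0$ we have $F_t\to1$, $b_t\to1$ and $\beta_t/\epsilon\to1$. So $\kappa_{t+1}=\epsilon(F_t-cb_t)$ is eventually positive, and $r_*\to1+c(m-1)$.

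Next let $d=d_i$, so that $d,d+1\in J_i$. Take $f_d=2$, $f_{d+1}=\theta>1$, $f_t=1+\epsilon$ for the other $t$, and $x=-cq_1$. For $\epsilon<1$ all $b_t$ are nonnegative, so $x$ is admissible, and $b_t=0$ for $t>d$. As $\epsilon\to0$ we have $q_1\to1/(2\theta)$, $b_d\to1$, $\beta_d\to\theta$ and $\beta_{d+1}\to\theta-1$, while the other $\beta_t$ tend to $0$. Therefore
\[
r_*\to1-\frac{2c(\theta-1)}{2\theta-1}.
\]
It remains to take $c$ close to $1$ and $\theta$ large.
\end{proof}

The lower bounds concern arbitrary measurable estimators, so we need convergence in total variation. We use the theorem of Prokhorov \cite{Pro52}: for i.i.d.\ real variables with finite variance whose law has a nonzero absolutely continuous component, the standardized sums converge to $\Normal(0,1)$ in total variation. We also use that a nonsingular normal law is continuous in total variation as a function of its parameters. In particular, convergence to such a law is preserved under affine maps that converge to an invertible one.

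\begin{lemma}\label{lem:tv}
Let $N_\lambda$ be Poisson with mean $\lambda$. Let $X_\lambda$ be either (i) a compound sum of $N_\lambda$ claims having a density and finite variance, or (ii) $N_\lambda$ plus an independent variable uniform on $(0,1)$. Then $X_\lambda$, standardized, converges to $\Normal(0,1)$ in total variation as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
In case (i), $X_\lambda$ is the sum of $\lfloor\lambda\rfloor$ independent copies of $X_1$ and an independent remainder of bounded variance. Prokhorov's theorem applies to the sum. After scaling, the centered remainder is an independent shift that tends to $0$ in probability, and this does not affect the convergence. In case (ii), the densities converge pointwise by Stirling's formula, and Scheff\'e's lemma applies.
\end{proof}

Fix positive $\mu_j$ and $q_t$, and put $e_{j,t}=\mu_jq_t$. In the Euclidean space of arrays indexed by the observed cells, define
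\[
Y^\alpha_{j,t}=\frac{X_{j,t}-\alpha e_{j,t}}{\sqrt{\alpha e_{j,t}}},\qquad
u(x,y)_{j,t}=\sqrt{e_{j,t}}\,(x_j+y_t).
\]
We regard statistics as functions of $Y^\alpha$. Let $\cU$ be the subspace of all $u(x,y)$, let $\Pi$ be the orthogonal projection onto $\cU$, and write $z^\perp=z-\Pi z$. The first row and the first column are observed, so $u(x,y)$ determines all the sums $x_j+y_t$. Hence $\cU$ has dimension $n+T-1$ and codimension $\nu$.

\begin{lemma}\label{lem:flat}
(i) We have $(\eta_{j,t})_{2\leq j\leq n-t}=\eta(Y^\alpha)$ for a linear map $\eta(\cdot)$ that depends only on $\mu$ and $q$ and has kernel $\cU$.

(ii) Let $\zeta$ be a random array, $\phi$ a random variable, and $u_\tau\sim\Normal(0,\tau^2\Pi)$ independent of $(\phi,\zeta)$. The total variation distance between the laws of $(\phi,\zeta,u_\tau+\zeta)$ and $(\phi,\zeta,u_\tau+\zeta^\perp)$ tends to $0$ as $\tau\to\infty$.
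\end{lemma}

\begin{proof}
(i) The observed $\xi_{j,t}$ are linear in $Y^\alpha$, and so are the $\eta_{j,t}$. For the array $u(x,y)$, the terms in $x_j$ cancel and $\xi_{j,t}/\mu_j$ does not depend on $j$. Thus $\eta(\cdot)$ vanishes on $\cU$. Moreover, $\eta_{j,t}$ involves the cell $(j,t+1)$ with a nonzero coefficient, and otherwise only lexicographically earlier cells. So the map has rank $\nu$ and its kernel is $\cU$.

(ii) Given $(\phi,\zeta)$, we are comparing $\Normal(\Pi\zeta,\tau^2\Pi)$ with $\Normal(0,\tau^2\Pi)$. Their distance is at most $\min(1,|\zeta|/\tau)$, and dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
In a smooth portfolio, each row $(C_{j,t})_{t\leq T}$ is a linear combination of the vectors $p_\ell$ with independent compound Poisson coefficients. Apply Lemma \ref{lem:tv} to the coefficients. Since the $p_\ell$ span $\mathbb R^T$, the centered row divided by $\sqrt\alpha$ converges in total variation to a nonsingular normal vector. A local perturbation multiplies the intensities and the increments by factors that tend to $1$, and it changes $\E[X_{j,t}]$ to $\alpha e_{j,t}\exp((x_j+y_t)/\sqrt\alpha)$. Hence, under the perturbation,
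\begin{equation}\label{eq:shift}
Y^\alpha\to u(x,y)+\zeta\quad\text{in total variation},
\end{equation}
where $\zeta$ is centered normal with a law that does not depend on $(x,y)$. By \eqref{eq:iid}, $\eta(\zeta)$ has the law $\mathbb P_\Gamma$ of the coordinates $t\leq n-j$ of independent $\Normal(0,\Gamma)$ vectors $\eta_j$, $j\geq2$.

\emph{Attainment.} The derivation of \eqref{eq:gammahat} remains valid whenever $Y^\alpha$ is tight. Since $\eta(u+\zeta)=\eta(\zeta)$ for $u\in\cU$, the estimator $\wh V_h$ is universal in case (b). If $\Gamma$ is diagonal, then under $\mathbb P_\Gamma$ the products $\eta_{j,s}\eta_{j,t}$ with $s\leq t$ are uncorrelated. Their variances are $\Gamma_{ss}\Gamma_{tt}$ for $s<t$ and $2\Gamma_{tt}^2$ for $s=t$. This gives equality in \eqref{eq:bound}.

\emph{Reduction to the residuals.} Let $\delta^\alpha$ be universal and let $\psi$ be bounded and continuous. By regularity and \eqref{eq:shift}, $\E[\psi(\delta^\alpha(u+\zeta)/\alpha)]\to\int\psi\,dH$ for every $u\in\cU$. Integrating over the law of $u_\tau$ and using Lemma \ref{lem:flat}(ii), we obtain
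\begin{equation}\label{eq:reduce}
\lim_{\tau\to\infty}\limsup_{\alpha\to\infty}
\Big|\E\big[\psi\big(\delta^\alpha(u_\tau+\zeta^\perp)/\alpha\big)\big]-\int\psi\,dH\Big|=0 .
\end{equation}
By Lemma \ref{lem:flat}(i), $\zeta^\perp$ is a function of $\eta(\zeta)$, and this function depends only on $\mu$ and $q$.

Start from a smooth portfolio with diagonal $\Gamma$. Let $\Omega$ be a symmetric matrix, with $\Omega_{T-1,T-1}=0$ if $n=T$. For small $\epsilon>0$, Lemma \ref{lem:construct} provides a smooth portfolio with the same $\mu$ and $q$ and with $\Gamma'=\Gamma+\epsilon\Omega$. If $n=T$, it also has the same $\sigma^2_{T-1}$. So $\delta^\alpha$ is the same function of $Y^\alpha$ in both portfolios. Its limit laws $H$ and $H'$ have means that differ by $\epsilon\sum_{s,t}K_{st}\Omega_{st}$.

\emph{Part (a).} Here $i\geq3$ and $J_3=\{T-2,T-1\}$, so $K_{T-2,T-1}>0$. Let $\Omega$ have ones in positions $(T-2,T-1)$ and $(T-1,T-2)$ and zeros elsewhere. No coordinate with $t=T-1$ enters $\mathbb P_\Gamma$, so $\mathbb P_{\Gamma'}=\mathbb P_\Gamma$. Then \eqref{eq:reduce} gives $H'=H$, although the means differ. This is a contradiction.

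\emph{Part (b).} Let $\chi^2_\epsilon$ be the variance of $d\mathbb P_{\Gamma'}/d\mathbb P_\Gamma$ under $\mathbb P_\Gamma$. By the Cauchy--Schwarz inequality, every bounded function $\Psi$ of $(u_\tau,\eta(\zeta))$ satisfies
\[
(\E'[\Psi]-\E[\Psi])^2\leq\chi^2_\epsilon\var(\Psi),
\]
where $\E'$ refers to the second portfolio. Take $\Psi=\psi(\delta^\alpha(u_\tau+\zeta^\perp)/\alpha)$ and use \eqref{eq:reduce} for $\psi$ and $\psi^2$. This yields $(\int\psi\,dH'-\int\psi\,dH)^2\leq\chi^2_\epsilon\var_H(\psi)$. We may assume that $\var(H)<\infty$. Letting $\psi$ run through truncations of the identity gives
\begin{equation}\label{eq:cr}
\epsilon^2\Big(\sum_{s,t}K_{st}\Omega_{st}\Big)^2\leq\chi^2_\epsilon\var(H).
\end{equation}
Let $\Omega_{(j)}$ be the matrix $(\Omega_{st}/\sqrt{\Gamma_{ss}\Gamma_{tt}})$ restricted to $s,t\leq n-j$. A Gaussian integral gives $1+\chi^2_\epsilon=\prod_{j=2}^{n-1}\det(I-\epsilon^2\Omega_{(j)}^2)^{-1/2}$. The pair $(s,t)$ occurs in $\nu_{\max(s,t)}$ of these matrices, so
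\[
\chi^2_\epsilon=\frac{\epsilon^2}2\sum_{s,t}\nu_{\max(s,t)}\frac{\Omega_{st}^2}{\Gamma_{ss}\Gamma_{tt}}+O(\epsilon^4).
\]
Choose $\Omega_{st}=K_{st}\Gamma_{ss}\Gamma_{tt}/\nu_{\max(s,t)}$ when the denominator is positive, and $\Omega_{st}=0$ otherwise. Letting $\epsilon\to0$ in \eqref{eq:cr} proves \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Write $\sum^*$ for summation over the unobserved cells, and put $S=\sum^*w_je_{j,t}>0$. Define $g\in\cU$ by
\[
\langle g,u(x,y)\rangle=\sum\nolimits^*w_je_{j,t}(x_j+y_t).
\]
Represent a predictor by $p=\alpha^{-1/2}(\wh U-\sum_jw_jC_{j,d_j}-\alpha S)$. In a special model with cell means $\alpha e'_{j,t}$, the future cells are independent of the data. Hence
\begin{equation}\label{eq:msep}
\frac{\msep(\wh U)}\alpha=\phi\sum\nolimits^*w_j^2e'_{j,t}
+\Big(p-\sqrt\alpha\big(\sum\nolimits^*w_je'_{j,t}-S\big)\Big)^2 .
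\end{equation}
The first term is $\phi v_0+o(1)$, uniformly on $\Theta^\alpha_B$.

\emph{Attainment in (a).} Take any sequence of models in $\Theta_B^\alpha$. Along a subsequence, $\phi$ and $\sqrt\alpha(\mu'-\mu,q'-q)$ converge. Then $Y^\alpha\distr u+\zeta$ for some $u\in\cU$, with $\zeta\sim\Normal(0,\phi I)$, and $\sqrt\alpha(\sum^*w_je'_{j,t}-S)\to\langle g,u\rangle$.

The chain ladder fit is a smooth function of $X/\alpha$ near $e$, and it reproduces $e$. So, with probability tending to one, $\wh X_{j,t}=\alpha e_{j,t}\exp((\wh x_j+\wh y_t)/\sqrt\alpha)$ with tight $\wh x,\wh y$. The array $\wh Y=(\wh X-\alpha e)/\sqrt{\alpha e}$ thus equals $u(\wh x,\wh y)+\op$. By \eqref{eq:marg} and the definition of $\wh C_{j,T}$, the arrays $X$ and $\wh X$ have the same row and column sums over the observed cells. This means that $Y^\alpha-\wh Y$ is orthogonal to $\cU$. Hence $u(\wh x,\wh y)=\Pi Y^\alpha+\op$. For the chain ladder predictor we get, as in \cite{HN18},
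\[
p=\langle g,Y^\alpha\rangle+\op,\qquad Q=|(Y^\alpha)^\perp|^2+\op .
\]

In the model with $e'=e$, the prediction error therefore has asymptotic variance $\phi v_0+\phi|g|^2$. By Theorem \ref{thm:limit} this equals $\phi v$, so $|g|^2=\rho v$. Along our subsequence, \eqref{eq:msep} now gives
\begin{equation}\label{eq:mseplimit}
\Big(\frac{\msep(U^{(0)})}{\alpha\phi v},\ \frac{\wh vQ}{\alpha\phi v}\Big)\distr\big(1-\rho+\rho\chi_1^2,\ \chi^2_\nu\big),
\end{equation}
with independent chi squared variables. The limit does not depend on the subsequence, so
\[
\mathcal R=\E\Big[\Big(\frac{\chi_\nu^2}{\nu+2}-1-\rho(\chi_1^2-1)\Big)^2\Big]=\frac2{\nu+2}+2\rho^2 .
\]

\emph{Lower bound in (a).} For $u=u(x,y)$ and $\phi>0$, consider the special model with
\[
e'_{j,t}=\gamma^\alpha(u)\,e_{j,t}\exp\big((x_j+y_t)/\sqrt\alpha\big),
\]
where the scalar $\gamma^\alpha(u)$ is chosen so that $\sum^*w_je'_{j,t}=S+\langle g,u\rangle/\sqrt\alpha$. The last term of \eqref{eq:msep} is then exactly $(p-\langle g,u\rangle)^2$. For $(u,\phi)$ in a compact subset of $\cU\times(0,\infty)$, we have $\gamma^\alpha(u)=1+O(1/\alpha)$, and the models lie in $\Theta_B^\alpha$ for large $B$ and $\alpha$. By Lemma \ref{lem:tv}, $Y^\alpha\to\Normal(u,\phi I)$ in total variation for each $(u,\phi)$.

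Fix a truncation level $b$ and $\epsilon,\tau>0$. Let $u=u_\tau$, and let $\omega=1/\phi$ be independent of $u$ and gamma distributed with shape $\epsilon$ and rate $1$. Bound the supremum in $\mathcal R$ from below by the prior integral over a compact set. By dominated convergence we may replace $Y^\alpha$ by its Gaussian limit. The truncated loss is uniformly continuous, so we may also replace the first term of \eqref{eq:msep} by $\phi v_0$. Letting the compact set grow, we obtain
\[
\mathcal R\geq\inf_{k,\delta}\E\bigg[\min\bigg\{b,\Big(\frac{\delta(Y)-\phi v_0-(k(Y)+\langle g,\zeta\rangle)^2}{\phi v}\Big)^2\bigg\}\bigg].
\]
Here $Y=u_\tau+\zeta$, $\zeta\sim\Normal(0,\phi I)$ given $\phi$, and the infimum is over measurable functions, with $k(Y)=p(Y)-\langle g,Y\rangle$.

By Lemma \ref{lem:flat}(ii), we may replace $Y$ by $u_\tau+\zeta^\perp$. The error tends to $0$ as $\tau\to\infty$, uniformly in $k$ and $\delta$. After this replacement, $N=\langle g,\zeta\rangle/\sqrt{\phi\rho v}$ is standard normal and independent of $(\omega,Y)$. Given $Y$, the variable $\omega$ is gamma distributed with shape $\epsilon+\nu/2$. The normalized error takes the form
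\[
k_1\omega+k_2\sqrt\omega N-1-\rho(N^2-1),
\]
where $k_1$ and $k_2$ are functions of $Y$. The rate of the gamma law can be absorbed in $k_1$ and $k_2$. Conditioning on $Y$ and letting $\tau\to\infty$, we find
\[
\mathcal R\geq r_b:=\inf_{k_1,k_2\in\mathbb R}\E\Big[\min\Big\{b,\big(k_1\omega+k_2\sqrt\omega N-1-\rho(N^2-1)\big)^2\Big\}\Big],
\]
where now $\omega$ has shape $\epsilon+\nu/2$ and rate $1$. Without truncation, the expectation equals $\E[(k_1\omega-1)^2]+k_2^2\E[\omega]+2\rho^2$. Its minimum is
\[
r_\infty=\frac1{\epsilon+\nu/2+1}+2\rho^2 .
\]

We claim that $r_b\to r_\infty$ as $b\to\infty$. Choose $(k_1,k_2)$ that attain $r_b$ up to $1/b$. Suppose that these points tend to infinity along a subsequence. We may assume that their directions converge to some $(k_1^*,k_2^*)\neq0$. Since $k_1^*\omega+k_2^*\sqrt\omega N\neq0$ almost surely, Fatou's lemma would give $r_b\to\infty$, contrary to $r_b\leq r_\infty$. So the points have a convergent subsequence, and Fatou's lemma gives $\lim_br_b\geq r_\infty$. Letting $\epsilon\to0$ completes the proof of (a).

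\emph{Part (b).} Put $\phi'=\E[Z]$, so that $\phi'/\phi=\E[Z]^2/\E[Z^2]$. Let $N_{j,t}$ be the number of claims in cell $(j,t)$. It is Poisson with mean $\alpha e'_{j,t}/\phi'$. Add to each count an independent variable uniform on $(0,1)$, multiply by $\phi'$, and define $Y^\alpha$ from these amounts in place of the $X_{j,t}$. The counts can be recovered from $Y^\alpha$. In the local models above, $Y^\alpha\to\Normal(u,\phi'I)$ in total variation by Lemma \ref{lem:tv}. The infinite sequences of claim sizes are independent of the counts and have a known law. Conditionally on them, any predictor and estimator are functions of $Y^\alpha$.

Now repeat the lower bound argument with $\phi$ fixed and $\zeta\sim\Normal(0,\phi'I)$. The normalized error takes the form $k_1+k_2N-(\phi'/\phi)\rho(N^2-1)$. Its second moment is at least $2\rho^2(\phi'/\phi)^2$, and the truncation is removed as before.

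For attainment, predict the future cells by applying the chain ladder to the amounts $\phi'N_{j,t}$. These follow a special model with dispersion $\phi'$, so $p-\langle g,u\rangle\distr\Normal(0,\phi'\rho v)$ along the subsequences considered above. With $\delta^\alpha=\phi\wh v_0+\phi'(\wh v-\wh v_0)$, \eqref{eq:msep} shows that the normalized error converges in distribution to $(\phi'/\phi)\rho(1-\chi_1^2)$. The second moment of this variable is $2\rho^2(\phi'/\phi)^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBMW06} M. Buchwalder, H. B\"uhlmann, M. Merz and M.V. W\"uthrich (2006). The mean square error of prediction in the chain ladder reserving method (Mack and Murphy revisited). \emph{ASTIN Bulletin} 36, 521--542.

\bibitem{CR51} D.G. Chapman and H. Robbins (1951). Minimum variance estimation without regularity assumptions. \emph{Annals of Mathematical Statistics} 22, 581--586.

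\bibitem{DLH16} D. Diers, M. Linde and L. Hahn (2016). Addendum to `The multi-year non-life insurance risk in the additive reserving model': Quantification of multi-year non-life insurance risk in chain ladder reserving models. \emph{Insurance: Mathematics and Economics} 67, 187--199.

\bibitem{EL24} N. Engler and F. Lindskog (2024). Mack's estimator motivated by large exposure asymptotics in a compound Poisson setting. \emph{ASTIN Bulletin} 54, 310--326. arXiv:2310.12056.

\bibitem{Gisler21} A. Gisler (2021). Estimation error and bootstrapping in the chain-ladder model of Mack. \emph{European Actuarial Journal} 11, 269--283.

\bibitem{HN18} J. Harnau and B. Nielsen (2018). Over-dispersed age-period-cohort models. \emph{Journal of the American Statistical Association} 113, 1722--1732.

\bibitem{HL51} J.L. Hodges and E.L. Lehmann (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 13--22.

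\bibitem{HP13} \v{S}. Hudecov\'a and M. Pe\v{s}ta (2013). Modeling dependencies in claims reserving with GEE. \emph{Insurance: Mathematics and Economics} 53, 786--794.

\bibitem{Joh88} I. Johnstone (1988). On inadmissibility of some unbiased estimates of loss. \emph{Statistical Decision Theory and Related Topics IV}, Vol.~1, Springer, 361--379.

\bibitem{Mack93} T. Mack (1993). Distribution-free calculation of the standard error of chain ladder reserve estimates. \emph{ASTIN Bulletin} 23, 213--225.

\bibitem{Mack94} T. Mack (1994). Measuring the variability of chain ladder reserve estimates. \emph{Casualty Actuarial Society Forum}, Spring, 101--182.

\bibitem{MQB06} T. Mack, G. Quarg and C. Braun (2006). The mean square error of prediction in the chain ladder reserving method -- a comment. \emph{ASTIN Bulletin} 36, 543--552.

\bibitem{MW08} M. Merz and M.V. W\"uthrich (2008). Modelling the claims development result for solvency purposes. \emph{Casualty Actuarial Society E-Forum}, Fall, 542--568.

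\bibitem{Pro52} Yu.V. Prokhorov (1952). A local theorem for densities. \emph{Doklady Akademii Nauk SSSR} 83, 797--800.

\bibitem{Rohr16} A. R\"ohr (2016). Chain ladder and error propagation. \emph{ASTIN Bulletin} 46, 293--330.

\bibitem{SW98} K.D. Schmidt and A. W\"unsche (1998). Chain ladder, marginal sum and maximum likelihood estimation. \emph{Bl\"atter der DGVM} 23, 267--277.

\bibitem{TA83} G.C. Taylor and F.R. Ashe (1983). Second moments of estimates of outstanding claims. \emph{Journal of Econometrics} 23, 37--61.

\bibitem{vdV98} A.W. van der Vaart (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{VO26} R. Van Oirbeek (2026). What paid triangles identify about reserve uncertainty: information boundaries in loss reserving. arXiv:2610.41087.

\bibitem{VOV26} R. Van Oirbeek and T. Verdonck (2026). Conditional prediction for macro-level claims reserving: what a single paid triangle identifies. arXiv:2605.15896.

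\end{thebibliography}
\end{document}
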